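# Learning Chain-of-Thought from Erroneous Demonstrations: An Optimal, Length-Free Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that the number of demonstrations needed to learn a Chain-of-Thought (CoT) does not depend on its length, provided that every demonstration is correct. We determine what happens when the teacher makes mistakes. The teacher is unknown, its errors propagate, and most of its final answers may be wrong. Along the correct chain, we assume only that the correct token is the most probable one by a relative margin $\rho$, and that the teacher completes the chain with probability at least $\tau$. For next-token classes of graph dimension $d$ and $\rho,\tau\le 1/2$, we prove that the worst-case sample complexity is
$$\Theta\!\left(\frac{d\log\frac1{\epsilon\tau}+\log\frac1\delta}{\epsilon\,\tau\rho^2}\right),$$
whatever the length of the chain. A more general bound, also optimal, covers teachers that remain informative after an error. It can be polynomial when $\tau$ is exponentially small. The learner uses step-wise voting and needs no model of the noise. In contrast, fitting final answers or whole chains can be inconsistent, and fitting individual tokens can need a number of samples linear in the length.

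## 1 Introduction

Large language models solve difficult problems by writing intermediate steps before the answer (Wei et al., 2022). This Chain-of-Thought (CoT) ability is often trained on demonstrations written by people or sampled from another model. Such demonstrations contain mistakes. Since each step is conditioned on the previous ones, one mistake can spoil the rest of a demonstration, and the learner is not told where it occurred.

For correct demonstrations, the statistical theory is now sharp. Joshi et al. (2025) introduced a PAC model of CoT learning and proved a bound logarithmic in the length $K$. Hanneke et al. (2026) removed the dependence on $K$. Z. Li (2026) obtained the optimal rate, and Altabaa et al. (2026) attained it for binary tokens by bagging. These guarantees all assume an error-free teacher. A separate line of work studies imitation of noisy experts (Sekhari et al., 2023; Sriraman et al., 2026), with guarantees that rely on interaction with the expert or on knowledge of the noise. To our knowledge, the following question has remained open.

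<p align="center"><i>How many erroneous demonstrations are needed to learn to reason correctly, and must this number grow with the length of the reasoning?</i></p>

Our starting point is an observation of H. Li et al. (2025) about prompting a trained one-layer Transformer. Their model takes a plurality vote over the context examples at each step. It therefore succeeds when the correct transition is the most probable one at every step, a property they call *primacy*, even if the most probable final answer is wrong. Their vote counts examples with the same input pattern. In a general learning problem no prompt need appear twice, so we let the demonstrations vote between *hypotheses*, at the first step that separates them.

### 1.1 Major Contributions

1. **Erroneous steps can be located without supervision.** A tournament between hypotheses finds the first wrong step, or reports that there is none, correctly in all but $O(d\log n/\rho^2)$ of $n$ demonstrations. The bound does not involve $K$ (Theorem 1).

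2. **The optimal sample complexity.** We prove upper and lower bounds that match up to universal constants (Theorems 2 and 3). The length is replaced by the expected number of errors, which enters logarithmically. With no errors, we recover the bound of Altabaa et al. (2026).

3. **A separation from the standard objectives.** Minimizing the empirical error on answers, on whole chains, or on tokens does not achieve this rate, even in dimension one (Theorem 4).

### 1.2 Related Works

**PAC learning of CoT.** For an error-free teacher, Z. Li (2026) proves the rate $O((d+\log\frac1\delta)/\epsilon)$ with $d$ the DS dimension. Altabaa et al. (2026) prove it for bagging with $d$ the graph dimension. Our inference stage adapts their leave-one-out analysis, which selects one witness step per chain, together with the suffix averaging of Aden-Ali et al. (2023). Doron-Arad et al. (2026) learn the output probabilities of a stochastic generator from a given class, whereas we model only the teacher's most probable token. Joshi et al. (2026) study propagating noise for parities.

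**Learning from noisy teachers.** Sekhari et al. (2023) and Sriraman et al. (2026) show that offline imitation of a noisy expert can require exponentially many samples. For a finite class $\mathcal F$ of deterministic policies and a *known* corruption of rate $\eta$, the latter prove the offline bound $O((1-\eta)^{-K-2}\log(|\mathcal F|/\delta)/\epsilon)$. For unknown corruption they give an interactive algorithm. Our learner is offline, does not know the corruption, and handles infinite classes. Zhang et al. (2024) explain by majority voting how a model can outperform its teachers.

**Classification with bounded noise.** For one step and two tokens, our assumption is Massart noise, whose rates are due to Massart and Nédélec (2006). Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 1983). Our concentration argument uses chaining and the offset symmetrization of Liang et al. (2015). The new ingredient that removes the length is Proposition 1.

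## 2 Problem Formulation

Let $\mathcal S$ be a countable state space and $\Sigma$ a countable vocabulary. A *trace* is a sequence $E=(s_1,y_1,\dots,s_K,y_K)$ of states and tokens. An unknown environment draws $s_1$, and draws each later state given the history. In the *autoregressive* case, $s_1$ is a prompt and $s_{k+1}=(s_k,y_k)$. Markov decision processes are also included.

### 2.1 Learning from an Erroneous Teacher

The learner is given a class $\mathcal F$ of rules $f:\mathcal S\to\Sigma$ containing the correct rule $f^*$. Its **graph dimension** is the VC dimension of the functions $(s,a)\mapsto\mathbf 1[f(s)=a]$, and we assume that it is at most $d$, where $d\ge1$. For two tokens this is the usual VC dimension.

The training data are $n$ independent traces from a teacher. The teacher draws $y_k$ from a distribution $A_k$ that may depend arbitrarily on $(s_1,y_1,\dots,s_k)$. Step $k$ is an **error** if $y_k\ne f^*(s_k)$. We write $\mathbb P$ for the law of a teacher trace, and $\mathbb P^*$ for the law of a *correct* trace, in which $y_k=f^*(s_k)$ throughout.

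Fix $r\in\{1,2,\dots,\infty\}$. A step is **trusted** if fewer than $r$ errors precede it. It is **usable** if it is trusted and is not an error. We assume nothing about untrusted steps, so for $r=1$ the teacher may behave arbitrarily after its first error. The learner knows only $\mathcal F$ and $r$.

### 2.2 Training Algorithm

For a rule $f$ and a trace $E$, let $b_f(E)$ be the bit string $(\mathbf 1[f(s_k)=y_k])_{k\le K}$, cut just after its $r$-th zero if there is one. We say that $f$ *beats* $g$ on $E$ if $b_f(E)$ is lexicographically larger than $b_g(E)$. For $r=1$, the winner is the rule that follows the trace for longer.

Given a multiset of traces, let $\Delta(g,f)$ be the number on which $g$ beats $f$, minus the number on which $f$ beats $g$. The **tournament winner** is
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \Delta(g,f).\tag{1}$$
Both extrema are attained, since $\Delta$ takes finitely many values. Ties are broken as a function of the multiset. For $H\subseteq[n]$, let $\hat f_H$ be the winner on $\{E_i:i\in H\}$.

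### 2.3 Chain-of-Thought Inference

At inference, the winners vote at every step. With a fixed rule for ties, define
$$h_t(s)=\operatorname{plurality}\big(\hat f_H(s):H\subseteq[t-1]\big),\qquad \hat h(s)=\operatorname{plurality}\big(h_t(s):n/2<t\le n\big).\tag{2}$$
The **CoT generalization error** of $h:\mathcal S\to\Sigma$ is
$$\bar R(h)=\mathbb P^*\big(h(s_k)\ne f^*(s_k)\text{ for some }k\big).$$
This is the probability that running $h$ fails to reproduce the entire correct trace. In particular, it bounds the error of the final answer.

## 3 Theoretical Results

Section 3.1 summarizes the findings and Section 3.2 states the assumptions. Sections 3.3 to 3.5 treat training, generalization, and optimality. Throughout, $c,c_0,c_1,\dots$ are positive universal constants.

### 3.1 Main Theoretical Insights

**P1. Overfitting is governed by the number of errors.** A wrong rule can beat $f^*$ on a trace only by reproducing one of its errors. Steps at which the teacher almost never errs add almost no complexity, however many there are.

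**P2. Step-wise primacy and coverage suffice.** The correct chain need not be the teacher's most probable chain, and it need never appear in the data. The teacher only has to execute the relevant steps correctly often enough.

**P3. The way evidence is counted matters.** Answers and whole chains can favor the wrong rule. Token counts let one long erroneous trace outweigh all the others. In (1), each trace casts at most one vote per comparison.

### 3.2 The Formulation of the Teacher

Our noise assumption is the primacy condition of H. Li et al. (2025), imposed only at trusted steps.

**Condition 1.** There is $\rho\in(0,1/2]$ such that, almost surely, at every trusted step,
$$A_k(a)\le(1-\rho)\,A_k(f^*(s_k))\quad\text{for all }a\ne f^*(s_k).$$

A larger margin implies the condition with $\rho=1/2$.

**Definition 1.** The **error load** $\Lambda$ is an upper bound on the expected number of errors at trusted steps of a teacher trace. The **coverage** $C\ge1$ is a number such that, for every $B\subseteq\mathcal S$,
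$$\mathbb P^*(s_k\in B\text{ for some }k)\le C\cdot\mathbb P(s_k\in B\text{ for some usable step }k).\tag{3}$$
The **trajectory probability** $\tau$ is a lower bound on $\prod_kA_k(f^*(s_k))$ along every trace in the support of $\mathbb P^*$.

An error-free teacher has $\Lambda=0$ and $C=\tau=1$. In general, each correct trace has $\mathbb P$-probability at least $\tau$ times its $\mathbb P^*$-probability, and all its steps are usable. Hence one can always take $C=1/\tau$. For $r=1$ a trace has at most one trusted error, so one can take $\Lambda=1-\tau$.

**Example 1.** Coverage can be much smaller than $1/\tau$. Let a state consist of the step index and one of $M$ patterns. The first pattern is uniform, and each token becomes the next pattern. Suppose that $f^*$ permutes the patterns at each step, and that the teacher's transition matrices are doubly stochastic with correct entries $p$. Then $\tau=p^K$.

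Now take $r=\infty$. The pattern at each step is uniform under both laws. If $B_k$ is the part of $B$ at step $k$, the left side of (3) is at most $K\max_k|B_k|/M$, and the probability on the right is at least $p\max_k|B_k|/M$. So we may take $C=K/p$ and $\Lambda=K$.

### 3.3 The Sample Complexity Analysis of the Training Stage

Call $u\ge d$ *admissible* if
$$u\ge d\log\!\big(e+\Lambda\rho^2n/u\big)\quad\text{or}\quad u\ge\log_2|\mathcal F|.\tag{4}$$
For example, $u=d\log(e+\Lambda\rho^2n/d)$ is admissible.

**Theorem 1 (Locating errors).** *Assume Condition 1 and let $u$ be admissible. Let $\hat f$ be the winner on $m\le n$ independent teacher traces, and let $J=|\{i:b_{\hat f}(E_i)\ne b_{f^*}(E_i)\}|$. Then*
$$\mathbb E\exp(\rho^2J/c_1)\le e^u.$$
*In particular, $J\le c_1(u+\log\frac1\delta)/\rho^2$ with probability at least $1-\delta$.*

The zeros of $b_{f^*}(E_i)$ are exactly the trusted errors of $E_i$. Thus $\hat f$ identifies them exactly in all but $J$ training traces.

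### 3.4 CoT Generalization Guarantee

**Theorem 2 (CoT generalization).** *Assume Condition 1 and let $\epsilon,\delta\in(0,1/2]$. If*
$$n\ \ge\ c_2\,\frac{C}{\epsilon\rho^2}\left(d\log\Big(e+\frac{C\Lambda}{\epsilon}\Big)+\log\frac1\delta\right),\tag{5}$$
*then $\bar R(\hat h)\le\epsilon$ with probability at least $1-\delta$. For a finite class, the first term in parentheses may be replaced by $\log_2|\mathcal F|$.*

Substituting $C=1/\tau$ and $\Lambda=1-\tau$ gives the following.

**Corollary 1.** *Suppose that primacy holds along correct traces, with no assumption after the first error. With $r=1$, it suffices that*
$$n\ \ge\ \frac{c_2}{\epsilon\tau\rho^2}\left(d\log\Big(e+\frac{1-\tau}{\epsilon\tau}\Big)+\log\frac1\delta\right).$$

**Remark 1.** For an error-free teacher, (5) becomes $O((d+\log\frac1\delta)/\epsilon)$. For a finite class and corruption rate $\eta$, Theorem 2 gives $O((1-\eta)^{-K}\rho^{-2}\log(|\mathcal F|/\delta)/\epsilon)$ whenever primacy holds. This has the exponential factor of Sriraman et al. (2026), without knowledge of the corruption. In Example 1, the bound is polynomial in $K$ and $d$.

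### 3.5 Optimality and Comparison with Other Objectives

**Theorem 3 (Lower bound).** *Let $d\ge1$, $\rho\le1/2$, $\epsilon\le1/80$ and $\delta\le1/8$. In each case below there are a class of graph dimension at most $d$ and a family of instances, with primacy $\rho$ at every step, such that any learner achieving $\bar R\le\epsilon$ with probability $1-\delta$ on all of them needs the stated number of traces.*

*Case A. For $r=\infty$, coverage $C\ge2$, error load $\Lambda\ge1$, any $K\ge\Lambda$, and $\lfloor C\rfloor$ tokens,*
$$n\ge c\,\frac{C}{\epsilon\rho^2}\Big(d\log\frac{C\Lambda}{\epsilon}+\log\frac1\delta\Big).$$

*Case B. For autoregressive instances with $\tau\le1/2$, any $K\ge1$, and $\lfloor1/\tau\rfloor$ tokens,*
$$n\ge \frac{c}{\epsilon\tau\rho^2}\Big(d\log\frac1{\epsilon\tau}+\log\frac1\delta\Big).$$

*Case C. With two tokens and $K\ge1+\log_{3/2}(1/\tau)$, the bound of Case B holds with $\log\frac1\epsilon$ in place of $\log\frac1{\epsilon\tau}$.*

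Cases A and B match Theorem 2 and Corollary 1 in every parameter, including the logarithms. For a particular teacher, $C$, $\Lambda$ and $1/\tau$ may grow with $K$. These costs are unavoidable, and length has no further cost.

**Theorem 4 (Empirical error minimization).** *There are autoregressive instances with two tokens, $d=1$, $\rho\ge1/3$ at every step, and $\tau\ge1/3$, on which the following hold.*

*Case A. Minimizing over $\mathcal F$ the number of mismatched final answers, or of mismatched whole traces, returns a rule with $\bar R=1$ with probability tending to one as $n\to\infty$.*

*Case B. Minimizing over $\mathcal F$ the total number of training steps with $f(s_k)\ne y_k$ returns a rule with $\bar R=1$ with probability at least $1/9$, whenever $1\le n\le K/3-2$.*

**Remark 2.** By Corollary 1, $O(\epsilon^{-1}\log\frac1{\epsilon\delta})$ traces suffice for (2) on both instances. Case A is a variant of the example by which H. Li et al. (2025) separate CoT from in-context learning. It also shows that agnostic learning of whole traces targets the wrong rule.

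## 4 The Mechanism and the Proof Sketch

### 4.1 The Tournament Is Controlled by a Few Marked Steps

Let $X_f(E)$ be $1$ if $f$ beats $f^*$ on $E$, $-1$ if $f^*$ beats $f$, and $0$ otherwise. This outcome can depend on $f$ at all $K$ steps, so counting its patterns directly costs $d\log K$. We bound it from above by an outcome that depends on few steps and still favors $f^*$.

**Proposition 1.** *Under Condition 1, one can attach to a teacher trace a random finite set of marks $(k,a)\in[K]\times\Sigma$, and define $Y_f\in\{-1,0,1\}$ for all $f$, so that:*

1. *the expected number of marks is at most $3\Lambda$;*
2. *given the marked trace, $Y_f$ depends on $f$ only through the bits $\mathbf 1[f(s_k)=a]$ at the marks;*
3. *$X_f\le Y_f$ for all $f$ simultaneously;*
4. *$\mathbb EY_f\le-\frac\rho2\,\mathbb E|Y_f|$ for each $f$.*

The marks are the teacher's actual errors, together with a slightly larger random set of errors that it could have made but did not. They are used only in the analysis.

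### 4.2 An Overview of the Proof

By Proposition 1, uniform concentration is needed over only $O(\Lambda n)$ marks. Lemmas 3 and 4 establish it by chaining. They show that a rule with many decided comparisons against $f^*$ loses by a large margin, which gives Theorem 1.

A single winner may still generalize poorly on long traces, as happens without noise (Z. Li, 2026). However, if a step-wise vote fails on a trace, then at least half of the voters fail at the same step. Keeping only that step gives a one-step problem of dimension $d$ (Lemma 5). Two martingale bounds and (3) then give Theorem 2. Theorem 3 hides one informative token among many prompts and steps.

## 5 Conclusion, Limitations, and Future Works

We determined the worst-case sample complexity of learning CoT from an unknown erroneous teacher with step-wise primacy. It depends on coverage, margin and the number of errors, and not otherwise on length.

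Three limitations remain. The result is statistical, and the learner (1)–(2) is not computationally efficient. For exactly two tokens, Corollary 1 and Theorem 3 match when $\epsilon\le\tau^{\Omega(1)}$, and otherwise differ by a factor of at most $O(\log\frac1\tau)$. Finally, we do not treat classes over infinite vocabularies that have finite DS dimension but infinite graph dimension.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete, 1983.
- I. Doron-Arad, I. Mehalel, E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
- S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
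- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
- N. Joshi, R. Magen, N. Srebro, N. Tsilivis, G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.
- H. Li, S. Lu, P.-Y. Chen, X. Cui, M. Wang. Training nonlinear Transformers for chain-of-thought inference: a theoretical generalization analysis. ICLR, 2025.
- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.
- N. Sauer. On the density of families of sets. J. Combin. Theory A, 1972.
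- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. NeurIPS, 2022.
- E. Zhang et al. Transcendence: generative models can outperform the experts that train them. NeurIPS, 2024.

# APPENDIX

## A Preliminaries

Traces and marked traces take countably many values, so no measurability issue arises. The first two lemmas are standard. The other three are proved in Appendix C.

**Lemma 1 (Sauer, 1972; Haussler, 1995).** *Let $\mathcal U\subseteq\{0,1\}^N$ have VC dimension at most $d$. If $N\ge d$, then $|\mathcal U|\le(eN/d)^d$. For $0<\gamma\le N$, some subset of $\mathcal U$ of size at most $e(d+1)(2eN/\gamma)^d$ covers $\mathcal U$ at Hamming radius $\gamma$.*

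Consequently, for every $\gamma>0$ there is such a cover of log-size at most $5d\log(e+N/\gamma)$.

**Lemma 2 (Fano; Bretagnolle–Huber; see Tsybakov, 2009).** *If $v$ is uniform on $D$ values and the data have law $P_v$, then for any law $P_0$, every estimator of $v$ errs with probability at least $1-(\max_v\mathrm{KL}(P_v\|P_0)+\log2)/\log D$. The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.*

**Lemma 3 (Chaining).** *Let $1\le u\le\Gamma$ and $t_j=2^{-j}\sqrt u/\rho$. Let $V$ be a finite set of vectors such that, for each $j\ge0$, some $V_j\subseteq V$ with $\log|V_j|\le(j+1)\Gamma$ covers $V$ at Euclidean radius $t_j$. Let $\sigma$ be a vector of independent uniform signs. For $z\ge0$, with probability at least $1-2e^{-z}$,*
$$\max_{v\in V}\Big(\langle\sigma,v\rangle-\frac\rho{16}\|v\|^2\Big)\le\frac{34(\Gamma+z)}\rho.$$

**Lemma 4 (Uniform margin).** *Let $u$ be admissible and let $\omega_1,\dots,\omega_m$, with $m\le n$, be independent marked traces. Put*
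$$Z=\max_{f\in\mathcal F}\sum_{i=1}^m\Big(Y_f(\omega_i)+\frac\rho4|Y_f(\omega_i)|\Big).$$
*Then $\mathbb E\exp(\rho Z/c_3)\le e^u$.*

Say that $h$ **misses** a trace if $h(s_k)\ne f^*(s_k)$ at one of its usable steps. For $H\subseteq[n]$, let
$$J_H=|\{i\in H:b_{\hat f_H}(E_i)\ne b_{f^*}(E_i)\}|.$$
If $\hat f_H$ misses $E_i$ and $i\in H$, then $i$ is counted in $J_H$.

**Lemma 5 (Leave-one-out).** *Fix traces $E_1,\dots,E_t$. Let $I_t$ be the set of $i\in[t]$ such that the step-wise plurality of $(\hat f_H:H\subseteq[t]\setminus\{i\})$ misses $E_i$. Then, for $H$ a uniformly random subset of $[t]$,*
$$|I_t|\le24\,\mathbb E_HJ_H+48d.$$

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Mark the traces independently as in Proposition 1. Put $J_f=\sum_i|X_f(E_i)|$, so that $J=J_{\hat f}$. The map $y\mapsto y+\frac\rho4|y|$ is increasing and $X_f\le Y_f$. Therefore
$$\Delta(f,f^*)+\frac\rho4J_f\le Z\quad\text{for all }f\in\mathcal F.\tag{6}$$
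In particular, $\max_g\Delta(g,f^*)\le Z$. By (1),
$$-\Delta(\hat f,f^*)=\Delta(f^*,\hat f)\le\max_g\Delta(g,\hat f)\le\max_g\Delta(g,f^*)\le Z.$$
Adding this to (6) with $f=\hat f$ gives $J\le8Z/\rho$. Lemma 4 gives the claim with $c_1=8c_3$, and Markov's inequality gives the tail bound. ∎

### B.2 Proof of Theorem 2

Let $u$ be admissible and put $z=\log(3/\delta)$. All sums below run over $n/2<t\le n$. There are $n'=\lceil n/2\rceil$ such indices, and each is at least $n'$. Define
$$\xi_t=\mathbf 1[h_t\text{ misses }E_t],\qquad\mu_t=\mathbb E[\xi_t\mid E_1,\dots,E_{t-1}],\qquad\nu_t=|I_t|/t.$$
Thus $\mu_t$ is the probability that $h_t$ misses a fresh teacher trace.

*Forward bound.* We have $\mathbb E[e^{-\xi_t}\mid E_1,\dots,E_{t-1}]=1-(1-e^{-1})\mu_t\le e^{-\mu_t/2}$. Hence $\mathbb E\exp\sum_t(\mu_t/2-\xi_t)\le1$. With probability at least $1-\delta/3$,
$$\sum_t\mu_t\le2\sum_t\xi_t+2z.\tag{7}$$

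*Backward bound.* Let $\mathcal G_t$ be generated by the multiset $\{E_1,\dots,E_t\}$ and by $E_{t+1},\dots,E_n$. The vote $h_t$ depends only on the multiset of the first $t-1$ traces. So $\xi_{t'}$ is $\mathcal G_t$-measurable for $t'>t$, and $\nu_{t'}$ is $\mathcal G_t$-measurable for $t'\ge t$.

By exchangeability, $\mathbb E[\xi_t\mid\mathcal G_t]=\nu_t$, which gives $\mathbb E[e^{\xi_t}\mid\mathcal G_t]\le e^{2\nu_t}$. Conditioning successively, starting from the smallest $t$, yields $\mathbb E\exp\sum_t(\xi_t-2\nu_t)\le1$. With probability at least $1-\delta/3$,
$$\sum_t\xi_t\le2\sum_t\nu_t+z.\tag{8}$$

*Training bound.* Let $\bar J=\frac1{n'}\sum_t\mathbb E_{H\subseteq[t]}J_H$. Lemma 5 gives $\sum_t\nu_t\le24\bar J+48d$. Theorem 1 applies to each fixed $H$, so Jensen's inequality gives $\mathbb E\exp(\rho^2\bar J/c_1)\le e^u$. With probability at least $1-\delta/3$,
$$\sum_t\nu_t\le24c_1(u+z)/\rho^2+48d.\tag{9}$$

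*Conclusion.* If $\hat h(s)\ne f^*(s)$, then at least half of the $h_t$ are wrong at $s$. So $\hat h$ misses a fresh trace with probability at most $\frac2{n'}\sum_t\mu_t$. Apply (3) to $B=\{s:\hat h(s)\ne f^*(s)\}$, and use (7)–(9) and $d\le u$. For some $c_4\ge1$, with probability at least $1-\delta$,
$$\bar R(\hat h)\le c_4\,\frac{C(u+z)}{\rho^2n}.\tag{10}$$

Choose $u=\epsilon\rho^2n/(2c_4C)$. Then
$$d\log(e+\Lambda\rho^2n/u)=d\log(e+2c_4C\Lambda/\epsilon)\le(1+\log(2c_4))\,d\log(e+C\Lambda/\epsilon).$$
For large enough $c_2$, (5) makes $u$ admissible and gives $u\ge z$. Then (10) is at most $\epsilon$.

For a finite class with $|\mathcal F|\ge2$, we may take $d\le\log_2|\mathcal F|$ and use the second alternative in (4). The case $|\mathcal F|=1$ is trivial. ∎

### B.3 Proof of Theorem 3

*Construction.* Fix integers $q\ge2$, $k_0\ge1$ and $\ell\ge0$. Put $M=\lfloor1/(5\epsilon)\rfloor$, so that $M\ge16$ and $M\ge1/(6\epsilon)$. The vocabulary is $\{0,\dots,q-1\}$. The prompt $(j,x)$ is uniform on $[d]\times[M]$, and we call $j$ its block.

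A trace begins with $\ell$ *gate* steps. At each of them every rule outputs $0$, while the teacher outputs $0$ with probability $2/3$ and $1$ otherwise. The gate is passed without error with probability $\beta=(2/3)^\ell$. In that event the trace visits the *informative* states $(j,x,1),\dots,(j,x,k_0)$, whichever tokens are emitted there. At all other steps, including any padding up to length $K$, every rule and the teacher output $0$.

A rule $f_v$ is indexed by $v=(v_1,\dots,v_d)$, where $v_j=(x_j,k_j,a_j)\in[M]\times[k_0]\times[q-1]$. It outputs $a_j$ at $(j,x_j,k_j)$ and $0$ elsewhere. Each $v_j$ has $D=Mk_0(q-1)\ge16$ possible values.

At informative states, the teacher for $f_v$ gives the correct token probability
$$p=\frac1{1+(1-\rho)(q-1)}\in\Big[\frac1q,\frac2q\Big],$$
and each other token probability $(1-\rho)p$. Primacy $\rho$ holds at every step. Two such token distributions with different correct tokens have divergence
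$$p\rho\log\frac1{1-\rho}\le\frac{4\rho^2}q.\tag{11}$$

*Dimension.* A shattered set can contain only informative states. Consider two distinct pairs $(s,a)$ and $(s',a')$ in one block. If $s=s'$, their bits cannot both be $1$. If $s\ne s'$, one value of the first bit forces $f(s)\ne0$, and one value of the second forces $f(s')\ne0$. No rule realizes both. So a shattered set has at most one pair per block, and the graph dimension is at most $d$.

*The term in $d$.* Draw $v$ uniformly. From the learner's output $h$, decode $v_j$ as the value whose rule agrees with $h$ on all informative states of block $j$, or arbitrarily if there is none. Each wrongly decoded block contributes at least $1/(dM)$ to $\bar R(h)$.

Condition on the other blocks, and let $P_0$ be the law of the data when the correct rule is zero on block $j$. Its teacher differs from that of $f_v$ at one state, which a trace visits with probability $\beta/(dM)$. By (11) and the chain rule,
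$$\mathrm{KL}(P_v\|P_0)\le\frac{4n\beta\rho^2}{qdM}.$$
Suppose that $n\le qdM\log D/(16\beta\rho^2)$. By Lemma 2, each block is wrongly decoded with probability at least $1/2$. Hence, with probability at least $1/3$, at least a quarter of the blocks are wrongly decoded, and then $\bar R(h)\ge1/(4M)>\epsilon$. This contradicts the guarantee for some $v$. Since $qk_0/\epsilon\le12D\le D^2$, we obtain
$$n\ge c\,\frac{q\,d\log(qk_0/\epsilon)}{\beta\epsilon\rho^2}.$$

*The term in $\delta$.* Keep the class and let the prompt be uniform on block $1$. Compare $v_1=(1,1,1)$ with $v_1=(2,1,1)$. Since $\epsilon<1/M$, an output with $\bar R\le\epsilon$ identifies $v_1$. The two teachers differ at two states, each visited with probability $\beta/M$. Lemma 2 gives $2\delta\ge\frac12\exp(-8n\beta\rho^2/(qM))$. As $\delta\le1/8$, this yields $n\ge c\,q\log(1/\delta)/(\beta\epsilon\rho^2)$.

Averaging the two bounds and adjusting $c$ gives
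$$n\ge c\,\frac q{\beta\epsilon\rho^2}\Big(d\log\frac{qk_0}\epsilon+\log\frac1\delta\Big).$$

*The three cases.*

- For Case A, take $\ell=0$, $q=\lfloor C\rfloor$ and $k_0=\lfloor\Lambda\rfloor$, with states that do not record tokens. Every step is usable with probability at least $p\ge1/C$, so (3) holds. A trace has at most $k_0\le\Lambda$ errors.
- For Case B, take $\ell=0$, $k_0=1$ and $q=\lfloor1/\tau\rfloor$. The trajectory probability is $p\ge\tau$.
- For Case C, take $q=2$, $k_0=1$ and $\ell=\lfloor\log_{3/2}\frac1{2\tau}\rfloor$. Then $2\tau\le\beta\le3\tau$, and the trajectory probability is $\beta p\ge\tau$.

When $k_0=1$, the informative state is the prompt followed by $\ell$ zeros, so the last two constructions are autoregressive. ∎

### B.4 Proof of Theorem 4

*Case A.* Take one prompt, $K=2$ and $\mathcal F=\{f^*,g\}$. The first token of $f^*$ is $0$ and that of $g$ is $1$. At the second step, both rules repeat the previous token. The teacher is correct with probability $0.6$ at the first step and after a $0$, and is always correct after a $1$. Thus $\rho=1/3$ and $\tau=0.36$.

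The traces $00$, $01$ and $11$ have probabilities $0.36$, $0.24$ and $0.40$. So the trace of $g$ is more frequent than that of $f^*$, and the final answer of $g$ has probability $0.64$. By the law of large numbers, both objectives select $g$ with probability tending to one.

*Case B.* Let the prompt be uniform on $[K]$ and let $f^*\equiv0$. The teacher's first token is $1$ with probability $1/3$. After an initial $0$ it emits only zeros. After an initial $1$ it emits independent Bernoulli$(1/3)$ tokens. Thus $\rho=1/2$ and $\tau=2/3$.

Besides $f^*$, the class contains a rule $f_{x,w}$ for each prompt $x$ and each $w\in\{0,1\}^K$ with $w_1=1$. This rule outputs $1$ at the first step of every prompt, $w_k$ at the state $(x,w_1,\dots,w_{k-1})$, and $0$ elsewhere. Each $f_{x,w}$ has $\bar R=1$.

Suppose that some rule equals $1$ at two states. Then they can be named $s,s'$ so that either $s$ is a first-step state or $(s,1)$ is a prefix of $s'$. In both cases $f(s')=1$ implies $f(s)=1$ for every rule. So the VC dimension is $1$.

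Consider the event that $E_1$ starts with $1$, contains more than $n$ further ones, and has a prompt that occurs in no other training trace. The median of $\mathrm{Bin}(K-1,1/3)$ is at least $\lfloor(K-1)/3\rfloor>n$. Hence this event has probability at least $\frac13\cdot\frac12\cdot(1-\frac nK)\ge\frac19$.

On this event, the rule $f_{x,w}$ that copies $E_1$ saves more than $n$ mismatches over $f^*$ on $E_1$. It loses at most one on each other trace. So $f^*$ is not a minimizer. ∎

### B.5 Proof of Proposition 1

Write $\theta=1-\rho\ge1/2$ and $a_k^*=f^*(s_k)$. At each trusted step $k$, proceed as follows.

- If $y_k\ne a_k^*$, place the *real* mark $(k,y_k)$.
- If $y_k=a_k^*$, then independently for each $a\ne a_k^*$, place the *ghost* mark $(k,a)$ with probability $A_k(a)/(\theta A_k(a_k^*))$.

By Condition 1, these probabilities are well defined and at most $1$. The marks do not affect the trace. Given the history through $s_k$, including earlier marks, at a trusted step and for $a\ne a_k^*$,
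$$\Pr\big((k,a)\text{ is a real mark}\big)=A_k(a),\qquad\Pr\big((k,a)\text{ is a ghost mark}\big)=A_k(a)/\theta.\tag{12}$$
Summing over $k$ and $a$, the expected number of marks is at most $(1+1/\theta)\Lambda\le3\Lambda$. This proves property 1.

Say that $f$ *takes* the mark $(k,a)$ if $f(s_k)=a$. It takes at most one mark per step. Let $Y_f=1$ if the first mark it takes is real, $Y_f=-1$ if that mark is a ghost, and $Y_f=0$ if it takes none. Property 2 is immediate.

For property 3, first suppose that $X_f=1$. Let $k$ be the first step at which exactly one of $f$ and $f^*$ matches the token. This step is trusted and $f(s_k)=y_k\ne a_k^*$, so $f$ takes a real mark there. Whenever $f$ takes a mark of either kind, exactly one of the two rules matches the token. Hence $f$ takes no earlier mark, and $Y_f=1$.

Next suppose that $Y_f=-1$. Then exactly one of the two rules matches at some trusted step, so $X_f\ne0$. We have just shown that $X_f=1$ would force $Y_f=1$. Hence $X_f=-1$. The two implications give $X_f\le Y_f$.

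For property 4, consider the event that step $k$ is trusted, $f$ has taken no earlier mark, and $f(s_k)\ne a_k^*$. It is determined before $y_k$ is drawn. Apply (12) on this event with $a=f(s_k)$, and sum over $k$. This gives $\Pr(Y_f=1)=\theta\Pr(Y_f=-1)$. Therefore
$$\mathbb EY_f=-\rho\Pr(Y_f=-1)\le-\frac\rho2\,\mathbb E|Y_f|.\qquad∎$$

## C Proof of Lemmas

### C.1 Proof of Lemma 3

Let $\pi_jv$ be a point of $V_j$ nearest to $v$. Since $V$ is finite, $\pi_jv=v$ for all large $j$. Also $\|v\|^2\ge\frac12\|\pi_0v\|^2-t_0^2$. Hence
$$\langle\sigma,v\rangle-\frac\rho{16}\|v\|^2\le\Big(\langle\sigma,\pi_0v\rangle-\frac\rho{32}\|\pi_0v\|^2\Big)+\frac u{16\rho}+\sum_{j\ge1}\langle\sigma,\pi_jv-\pi_{j-1}v\rangle.$$

We use the bound $\mathbb Ee^{\lambda\langle\sigma,w\rangle}\le e^{\lambda^2\|w\|^2/2}$. Take $\lambda=\rho/16$ and a union bound over $V_0$. Except with probability $e^{-z}$, the first term is at most $16(\Gamma+z)/\rho$ for all $v$.

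At level $j\ge1$ there are at most $e^{(2j+1)\Gamma}$ increments, each of norm at most $3t_j$. Put $z_j=(2j+1)\Gamma+j+z\le4j(\Gamma+z)$. The inner product of $\sigma$ with a given increment exceeds $3t_j\sqrt{2z_j}$ with probability at most $e^{-z_j}$. The total failure probability is at most $\sum_{j\ge1}e^{-j-z}\le e^{-z}$. Outside this event, the last sum is at most
$$\frac{3\sqrt{8u(\Gamma+z)}}\rho\sum_{j\ge1}2^{-j}\sqrt j\le\frac{17(\Gamma+z)}\rho.$$
Adding the three terms proves the lemma. ∎

### C.2 Proof of Lemma 4

If $\Lambda=0$, there are no marks and $Z=0$. Assume that $\Lambda>0$.

*Step 1: symmetrization.* Let $\omega_i'$ be independent copies of the $\omega_i$, and put $G_f=Y_f+\frac{3\rho}8|Y_f|$. By property 4, $-Y_f(\omega_i')-\frac\rho2|Y_f(\omega_i')|$ has nonnegative mean. Adding these terms gives
$$Z\le\mathbb E_{\omega'}\max_f\sum_i\Big(G_f(\omega_i)-G_f(\omega_i')-\frac\rho8\big(|Y_f(\omega_i)|+|Y_f(\omega_i')|\big)\Big).$$
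Swapping $\omega_i$ and $\omega_i'$ changes the sign of the difference and preserves the last term. So we may multiply the differences by independent signs $\sigma_i$. Note that $G_f^2\le2|Y_f|$. Apply Jensen's inequality, split the maximum into its two halves, and use Cauchy–Schwarz. For every $\lambda>0$,
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{2\lambda Q},\qquad Q=\max_f\sum_i\Big(\sigma_iG_f(\omega_i)-\frac\rho{16}G_f(\omega_i)^2\Big).\tag{13}$$

*Step 2: counting marks.* Let $N_i$ be the number of marks of $\omega_i$. Put $L=\Lambda n/u$ and $T=\sum_i\min\{1,N_i/L\}$. By property 1, $\mathbb ET\le3u$. The summands are independent and lie in $[0,1]$, so $\mathbb Ee^T\le e^{(e-1)\mathbb ET}\le e^{6u}$. Thus
$$\Pr(T>6u+z)\le e^{-z}.\tag{14}$$
Call $i$ *heavy* if $N_i>L$, and *light* otherwise. There are at most $T$ heavy indices, and together they contribute at most $2T$ to $Q$. The light indices carry $N\le LT$ marks in total.

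*Step 3: covering.* Condition on the $\omega_i$, and let $V$ be the set of vectors $(G_f(\omega_i))_{i\text{ light}}$. By property 2, each coordinate is determined by the bits of $f$ at the marks of that trace. The bit patterns on the $N$ marks have VC dimension at most $d$. The values of $G_f$ lie in an interval of length $2$, so patterns at Hamming distance $\gamma$ give vectors at squared distance at most $4\gamma$.

Suppose that the first alternative in (4) holds. Lemma 1 with $\gamma=t_j^2/4$ gives a cover $V_j\subseteq V$ of radius $t_j$ with
$$\begin{aligned}\log|V_j|&\le5d\log\Big(e+4^{j+1}\cdot\frac{\Lambda\rho^2n}u\cdot\frac Tu\Big)\\&\le5\Big((j+1)d\log4+d\log\big(e+\tfrac{\Lambda\rho^2n}u\big)+\tfrac{dT}u\Big)\le15(j+1)(u+T).\end{aligned}$$
Under the second alternative, $V_j=V$ satisfies the same final bound. In either case Lemma 3 applies with $\Gamma=15(u+T)$.

*Step 4: integration.* Combine Lemma 3, the contribution of the heavy indices, and (14). For a universal $c_0$ and all $z\ge0$,
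$$\Pr\big(Q>c_0(u+z)/\rho\big)\le3e^{-z}.$$
Integrating this tail gives $\mathbb E\exp(\rho Q/(2c_0))\le4e^{u/2}\le e^{2u}$, since $u\ge1$. By (13), $\mathbb E\exp(\rho Z/(4c_0))\le e^{2u}$. Jensen's inequality gives the claim with $c_3=8c_0$. ∎

### C.3 Proof of Lemma 5

Write $I=I_t$. We may assume that $|I|\ge d$. For each $i\in I$, choose the state $w_i$ of a usable step of $E_i$ at which the leave-one-out vote is wrong. Define
$$U_H=\{i\in I:\hat f_H(w_i)\ne f^*(w_i)\}.$$

When a plurality is wrong, the correct token has at most half of the votes. So $\Pr(i\in U_H\mid i\notin H)\ge1/2$ for each $i\in I$, and $\mathbb E|U_H\setminus H|\ge|I|/4$. Also $|U_H\cap H|\le J_H$.

Every $U_H$ belongs to the family $\mathcal U=\{\{i\in I:f(w_i)\ne f^*(w_i)\}:f\in\mathcal F\}$. This family does not depend on $H$, and $|\mathcal U|\le(e|I|/d)^d$ by Lemma 1. For each fixed $U$,
$$\mathbb E\exp\Big(\frac{|U\setminus H|-3|U\cap H|}2\Big)=\Big(\frac{e^{1/2}+e^{-3/2}}2\Big)^{|U|}\le1.$$
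It follows that $\mathbb E\max_{U\in\mathcal U}(|U\setminus H|-3|U\cap H|)\le2\log|\mathcal U|$. Using $\log(ex)\le x/16+\log16$, we obtain
$$\frac{|I|}4\le3\,\mathbb E_HJ_H+2d\log\frac{e|I|}d\le3\,\mathbb E_HJ_H+\frac{|I|}8+6d.$$
Rearranging proves the lemma. ∎
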